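# The Dynamic Program of Layering-MCMC Is Optimal among Circuits That Form No Cyclic Terms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Layering-MCMC samples Bayesian network structures by a random walk on layerings of the $n$ nodes. Viinikka and Koivisto compute the unnormalized posterior of a layering with $O(4^M n/M)$ multiplications, where $M$ is the layer size parameter. We prove a matching lower bound of $\Omega(4^M n/M)$ for $n \ge 2M$, using parent sets of fewer than $M/2$ nodes. It applies to every arithmetic circuit whose terms, before cancellation, give each node one parent set and contain no cycle of length two. These circuits include the original algorithm, all monotone algorithms, and inclusion–exclusion over acyclic graphs. We also show that, for every $\varepsilon>0$ and large $M<n$, a monotone circuit needs $(3-\varepsilon)^M$ multiplications to approximate the posterior within any factor, even when the indegree is bounded by a constant depending on $\varepsilon$.

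## 1 INTRODUCTION

A Bayesian analysis of network structure rests on sums over directed acyclic graphs (DAGs). Since the work of Madigan and York (1995), such sums have commonly been estimated by Markov chain Monte Carlo (MCMC). Mixing often improves when one state of the chain represents many DAGs. Friedman and Koller (2003) took node orderings as states, and Niinimäki et al. (2016) took partial orders. Kuipers and Moffa (2017) removed the resulting bias by using root-partitions, which group the nodes by depth.

Viinikka and Koivisto (2020) merged consecutive parts of a root-partition into layers of up to $M$ nodes. Their *layering-MCMC* mixed better in experiments as $M$ grew. What limits $M$ is the cost of evaluating a state. Building on Talvitie et al. (2019), they gave a dynamic program that needs $O(4^M n/M)$ operations after a pass over the parent sets (their Proposition 4).

Results on related sums suggest that the base 4 is too large. The sum over the orderings of $M$ nodes has base 2 (Koivisto and Sood, 2004). The sum over all DAGs has base 3 by inclusion–exclusion (Tian and He, 2009) and base 2.985 by fast matrix multiplication (Koivisto and Röyskö, 2020). A DAG can be sampled with base 2.829 (Harviainen and Koivisto, 2024). We therefore ask:

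> Can a better recurrence, possibly with inclusion–exclusion, compute the posterior of a layering with asymptotically fewer than $4^M n/M$ multiplications?

We formalize such recurrences as *oriented circuits*. They may subtract freely, but every term they form must be the weight of a directed graph without 2-cycles. In this model the answer is negative. If $M\ge 6$, $n\ge 2M$, and parent sets of fewer than $M/2$ nodes are permitted, then a layering with full layers requires
$$\lfloor n/(2M)\rfloor\cdot 4^M/128$$
multiplications (Theorem 8). Thus the dependence on both $M$ and $n$ is optimal. We know of no published lower bound for this problem beyond the size of the input.

The cost arises at the boundary between two layers. Every node in the first part $S$ of a layer needs a parent in the last part $T$ of the preceding layer. An algebraic argument shows that each $S$ requires $\Omega(2^M)$ multiplications. A combinatorial argument shows that different sets $S$ cannot share them, and an averaging argument shows that sharing between boundaries gains nothing.

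Our second result covers approximation and constant indegree, for monotone circuits. When $n=M$, the sum over orderings approximates the posterior within a factor of $M!$ and has base 2. One additional node raises the required base to at least $3-\varepsilon$, whatever the approximation factor (Theorem 14).

We borrow several tools. Recombining parse trees goes back to Jerrum and Snir (1982); Jukna (2015) discusses its use against dynamic programs. The algebraic argument is the singular-locus bound on the strength of a polynomial (Kumar, 2019; Ananyan and Hochster, 2020; Gesmundo et al., 2022). The case we need is closely related to Naslund's (2020) theorem on the partition rank of diagonal tensors. Expanders have been used in monotone lower bounds by Srinivasan (2020), among others.

## 2 PRELIMINARIES

This section writes the layering posterior as a polynomial, defines the circuit model, and collects two general lemmas.

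### 2.1 LAYERINGS

Let $V$ be a set of $n$ nodes. A digraph $G$ on $V$ is given by its parent sets $G_v\subseteq V\setminus\{v\}$. Each node $v$ has a family $\mathcal G_v$ of possible parent sets. We treat the local score of $P\in\mathcal G_v$ as a variable $x_{v,P}$ and write
$$x^G:=\prod_{v\in V}x_{v,G_v}.$$

The *depth* of a node in a DAG is the number of nodes on a longest directed path ending at it. The *root-partition* lists the nodes of depth 1, those of depth 2, and so on. The *$M$-layering* merges these parts greedily from the left. Each layer takes as many consecutive parts as fit within $M$ nodes, and a part with more than $M$ nodes forms a layer alone. The unnormalized posterior of a layering $B$ is
$$\pi(B):=\sum_G x^G,$$
where $G$ runs over the DAGs that have $M$-layering $B$ and satisfy $G_v\in\mathcal G_v$ for all $v$.

We call an ordered partition $B=B_1\cdots B_\ell$ of $V$ *full* if $|B_j|=M$ for $j<\ell$ and $1\le |B_\ell|\le M$.

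**Lemma 1.** *Let $B$ be full. A DAG has $M$-layering $B$ if and only if, for each $j<\ell$, every node of $B_{j+1}$ is deeper than every node of $B_j$.*

*Proof.* The condition says that $B$ arises by merging consecutive parts of the root-partition, so it is necessary. If it holds, the greedy rule closes each layer $B_j$ with $j<\ell$ on reaching exactly $M$ nodes. The remaining nodes fit in one layer. □

### 2.2 ARITHMETIC CIRCUITS

A *circuit* has input gates labelled by variables, sum gates, product gates, and one output. A sum gate computes a linear combination of its inputs with nonzero real coefficients. A product gate multiplies two inputs. The *size* is the number of product gates, so additions, subtractions, and multiplications by constants are free. A circuit is *monotone* if all its coefficients are positive.

A *parse tree* is obtained by starting at the output and recursively following one input of each sum gate and both inputs of each product gate. The product of the variables at its leaves is a *term* of the circuit. The circuit computes the sum, over all parse trees, of the term times the coefficients along the tree. Some terms may cancel in this sum.

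**Definition 1.** A circuit is *set-multilinear* if every term equals $x^G$ for a digraph $G$ on $V$. It is *oriented* if, in addition, none of these digraphs has a cycle of length two.

The terms of an oriented circuit for $\pi(B)$ may have the wrong layering, or even longer cycles, provided that they cancel.

**Example 1.** Every monotone circuit computing $\pi(B)$ is oriented, because nothing cancels.

**Example 2.** The algorithm of Viinikka and Koivisto (2020) is oriented, including the subtraction in their Lemma 3. Each of its terms places every node in one part and takes its parents from earlier parts. The pass over the parent sets uses only additions, so the size is $O(4^M n/M)$. The recurrence of Tian and He (2009) for the sum over all DAGs is oriented for the same reason.

### 2.3 SIDES AND JUNCTIONS

In a set-multilinear circuit, a parse tree has exactly one leaf for each node of $V$. In particular, it visits no gate twice. Attach an extra, unlabelled leaf above its root and suppress the sum gates. The inner vertices of the resulting tree are product gates, each of degree three.

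Removing a product gate $g$ splits the tree into three pieces, two below $g$ and one above. We call them the *sides* of $g$. If two parse trees pass through $g$, replacing a side in one by the corresponding side in the other gives a parse tree again. This has two consequences. First, the set of nodes on each side depends only on $g$, and we identify the side with this set. Second, the sum over all parse trees through $g$ is a product of three polynomials, one for each side. Every monomial of such a polynomial has one variable for each node on that side.

**Definition 2.** Let $d\in V$ and $S\subseteq V\setminus\{d\}$ with $|S|\ge2$. A product gate is an *$(S,d)$-junction* if its side containing $d$ is disjoint from $S$ and both other sides meet $S$.

**Lemma 2.** *For any such $S$ and $d$, the polynomial computed by a set-multilinear circuit equals*
$$\sum_g F_gF'_gF''_g,$$
*where $g$ runs over the $(S,d)$-junctions, $F_g$ is the polynomial of the side containing $d$, and $F'_g,F''_g$ are those of the other sides.*

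*Proof.* Root a parse tree at the leaf of $d$. A gate of the tree is a junction exactly when it is the lowest common ancestor of the leaves of $S$. Hence every parse tree contains exactly one junction. Group the parse trees by this gate. □

The next lemma is a case of the known singular-locus bound (Gesmundo et al., 2022, Proposition 6). We include its proof.

**Lemma 3.** *Let $\mu_1,\dots,\mu_N$ be multilinear monomials of degree at least two on pairwise disjoint sets of variables. Suppose that*
$$\sum_{i=1}^N\lambda_i\mu_i=\sum_{j=1}^r f_jh_j,$$
*where all $\lambda_i\neq0$ and the polynomials $f_j,h_j$ have zero constant terms. Then $r\ge N$.*

*Proof.* Work over $\mathbb C$. The gradient of the left-hand side vanishes exactly when at least two variables of each $\mu_i$ vanish. These points form a finite union of linear subspaces of codimension $2N$.

The gradient of the right-hand side vanishes on the common zero set of all $f_j$ and $h_j$, which contains the origin. By Krull's height theorem, a nonempty common zero set of $2r$ polynomials has codimension at most $2r$. Thus $2N\le2r$. □

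## 3 COMPUTING THE LAYERING POSTERIOR

We first construct a family of restrictions of $\pi(B)$. We then show that each restriction needs many junctions, and that a junction serves few restrictions.

Throughout this section, $M\ge6$, $n\ge2M$, and $B$ is full. Put
$$p:=\Big\lfloor \frac{n}{2M}\Big\rfloor,\qquad m:=M-2,\qquad k:=\lceil m/2\rceil,$$
$$N:=\sum_{t=1}^k\binom mt,\qquad N':=\sum_{t=2}^k\binom mt .$$
Then $k<M/2$ and $N\ge2^{m-1}$. Since $m\ge4$, also $N'=N-m\ge2^{m-2}$. Therefore
$$NN'\ge 4^M/128. \tag{1}$$

### 3.1 ISOLATING THE BOUNDARIES

For $i=1,\dots,p$, write
$$B_{2i-1}=X_i\cup\{a_i,b_i\},\qquad B_{2i}=Y_i\cup\{d_i,e_i\},$$
where $|X_i|=|Y_i|=m$. Let $E_1:=\emptyset$ and $E_i:=\{e_{i-1}\}$ for $i>1$. Let $\mathcal T_i$ consist of the $N$ nonempty subsets of $X_i$ with at most $k$ elements.

A *selection* is a tuple $\mathbf S=(S_1,\dots,S_p)$ with $S_i\subseteq Y_i$ and $2\le|S_i|\le k$. There are $N'$ choices for each coordinate. A selection *allows* the following parent sets, and the corresponding variables.

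| Node | Allowed parent sets |
|---|---|
| $a_i$ | $E_i$ |
| $u\in X_i$ | $E_i$ and $\{a_i\}$ |
| $b_i$ | all $(m-k)$-element subsets of $X_i$ |
| $v\in S_i$ | all members of $\mathcal T_i$ |
| $d_i$ | $S_i$ |
| $e_i$ and each $v\in Y_i\setminus S_i$ | $\{d_i\}$ |

Any nodes after $B_{2p}$ are placed, in layer order, on a fixed directed path starting from $e_p$. Each of them is allowed only the parent set consisting of its predecessor.

We assume that $\mathcal G_v$ contains every set that some selection allows for $v$. This amounts to at most $2^M$ sets per node, each with fewer than $M/2$ elements.

**Lemma 4.** *Let $G$ use only parent sets allowed by $\mathbf S$, and let $T_i$ be the set of nodes in $X_i$ with parent set $\{a_i\}$. Then $G$ is a DAG. Its $M$-layering is $B$ if and only if, for every $i$,*
$$G_{b_i}\cap T_i=\emptyset\quad\text{and}\quad G_v\cap T_i\ne\emptyset\ \text{ for all }v\in S_i .$$

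*Proof.* Ordering the nodes by $i$ and then by the rows of the table, with the final path last, gives a topological order.

Let $h$ be the depth of $e_{i-1}$, or $0$ if $i=1$. The node $a_i$ and the nodes of $X_i\setminus T_i$ have depth $h+1$, and those of $T_i$ have depth $h+2$. A node of $S_i\cup\{b_i\}$ has depth $h+3$ if it has a parent in $T_i$, and $h+2$ otherwise. The largest depth in $B_{2i-1}$ is attained at $b_i$, and the smallest depth in $B_{2i}$ is attained in $S_i$. So the condition of Lemma 1 at this boundary is the stated one.

At all other boundaries the condition holds automatically, because $e_i$ is a deepest node of $B_{2i}$ and an ancestor of all nodes in later layers, and the final path follows the layer order. □

For $v\in Y_i$ and $T\in\mathcal T_i$, define the linear form
$$y_{v,T}:=\sum_{P\in\mathcal T_i:\;P\cap T\neq\emptyset}x_{v,P}.$$

**Lemma 5.** *For each $v\in Y_i$, the map $(x_{v,P})_{P\in\mathcal T_i}\mapsto(y_{v,T})_{T\in\mathcal T_i}$ is invertible.*

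*Proof.* By inclusion–exclusion,
$$[P\cap T\ne\emptyset]=\sum_{J\in\mathcal T_i}[J\subseteq T]\,(-1)^{|J|+1}\,[J\subseteq P].$$
The matrix of the map is thus $A^{\top}DA$, where $A$ is the inclusion matrix of $\mathcal T_i$ and $D$ is diagonal with entries $\pm1$. When the sets are ordered by size, $A$ is triangular with unit diagonal. □

### 3.2 THE COST OF ONE SELECTION

Fix a set-multilinear circuit computing $\pi(B)$. Call a product gate *live* for $\mathbf S$ if it lies on a parse tree all of whose variables are allowed by $\mathbf S$.

**Lemma 6.** *For every selection $\mathbf S$ and every $i$, at least $N$ of the $(S_i,d_i)$-junctions are live for $\mathbf S$.*

*Proof.* Set every variable that $\mathbf S$ does not allow to $0$. Set the allowed variables of all nodes outside $S_i$ to $1$.

We apply Lemma 4 and sum over $T=T_i$. There are $\binom{m-|T|}{m-k}$ valid parent sets for $b_i$, and this number is positive exactly when $|T|\le k$. The set $T=\emptyset$ contributes nothing, since no parent set meets it. Hence $\pi(B)$ becomes
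$$\kappa\sum_{T\in\mathcal T_i}\binom{m-|T|}{m-k}\prod_{v\in S_i}y_{v,T}. \tag{2}$$
Here $\kappa$ counts the valid choices in the other pairs of layers. It is positive, as one may take each $T_j$ to be a singleton and make it the parent set of every node in $S_j$. By Lemma 5 we may use the $y_{v,T}$ as coordinates. Then (2) is a combination, with nonzero coefficients, of $N$ monomials of degree $|S_i|\ge2$ on disjoint variables.

Now make the same substitution in the decomposition of Lemma 2 for $(S_i,d_i)$. The summand of a junction that is not live vanishes. For a live junction, $F_g$ becomes a constant, because its side avoids $S_i$. The polynomials $F'_g$ and $F''_g$ keep zero constant terms, because their sides meet $S_i$. A linear change of coordinates preserves this property, and Lemma 3 gives the claim. □

### 3.3 SHARING BETWEEN SELECTIONS

It remains to bound how often one gate can be counted in Lemma 6.

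**Lemma 7.** *Suppose that an $(S_i,d_i)$-junction is live for both $\mathbf S$ and $\mathbf S'$. Then the circuit has a term in which $d_i$ forms a 2-cycle with every node of $S_i\setminus S'_i$. In particular, if the circuit is oriented, then $S_i\subseteq S'_i$.*

*Proof.* Take the side containing $d_i$ from a parse tree allowed by $\mathbf S$, and the other two sides from one allowed by $\mathbf S'$. In the resulting term, $d_i$ has parent set $S_i$. A node $v\in S_i\setminus S'_i$ is not on the side of $d_i$. It therefore has the only parent set that $\mathbf S'$ allows for it, namely $\{d_i\}$. □

So in an oriented circuit, different sets $S_i$ need different gates at the same boundary. A gate may still serve several boundaries, but it is then live for correspondingly fewer selections. This yields our main result.

**Theorem 8.** *Let $M\ge6$ and $n\ge2M$, and let $B$ be full. Suppose that the families $\mathcal G_v$ contain the parent sets of Section 3.1, as they do when all sets of fewer than $M/2$ parents are possible. Then every oriented circuit computing $\pi(B)$ has size at least*
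$$\Big\lfloor\frac n{2M}\Big\rfloor\cdot\frac{4^M}{128}.$$
*Consequently, the minimum size of such a circuit is $\Theta(4^Mn/M)$.*

*Proof.* For a product gate $g$, let $\mathcal A(g,i)$ be the set of selections $\mathbf S$ such that $g$ is an $(S_i,d_i)$-junction and is live for $\mathbf S$. Let $I(g)$ be the set of indices $i$ with $\mathcal A(g,i)\ne\emptyset$.

Let $i\in I(g)$. Applying Lemma 7 in both directions shows that all members of $\mathcal A(g,i)$ have the same $i$th coordinate, which we denote by $S_i^g$. The lemma also shows that every selection for which $g$ is live satisfies $S_i\supseteq S_i^g$.

Draw $\mathbf S$ uniformly at random, so that its coordinates are independent. If $\mathbf S\in\mathcal A(g,i)$, then $S_i=S_i^g$, and $S_j\supseteq S_j^g$ for all other $j\in I(g)$. The first event has probability $1/N'$. Since $|S_j^g|\ge2$ and $k\le(m+1)/2$, conditioning on $|S_j|$ gives
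$$\Pr[S_j\supseteq S^g_j]\le\frac{k(k-1)}{m(m-1)}\le\frac12 .$$
With $r:=|I(g)|$, we obtain
$$\sum_{i=1}^p\Pr[\mathbf S\in\mathcal A(g,i)]\le\frac{r\,2^{1-r}}{N'}\le\frac1{N'} .$$

Sum this inequality over all product gates. By Lemma 6, the left-hand sides add up to at least $pN$. Hence the size is at least $pNN'$, and (1) gives the lower bound. Finally, $p\ge n/(4M)$, and Example 2 supplies the matching upper bound. □

The bound does not come from a large input, since the construction uses only $O(2^Mn)$ local scores. It also degrades gradually when 2-cycles are tolerated.

**Corollary 9.** *Under the assumptions of Theorem 8, a set-multilinear circuit computing $\pi(B)$ whose terms have at most $q$ 2-cycles each has size at least*
$$\frac{4^M}{128\sum_{t\le 2q}\binom Mt}.$$

*Proof.* Fix $S_2,\dots,S_p$ and vary $S_1$. By Lemma 6, each of the $N'$ choices has at least $N$ live $(S_1,d_1)$-junctions. By Lemma 7, two choices that share such a gate have a symmetric difference of size at most $2q$. Each gate is thus counted at most $\sum_{t\le2q}\binom Mt$ times. □

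In particular, a set-multilinear circuit of size $(4-\varepsilon)^M$, for fixed $\varepsilon>0$, must form and cancel a term with $\Omega(M)$ 2-cycles.

## 4 APPROXIMATING THE LAYERING POSTERIOR

The preceding argument uses exact coefficients and large parent sets. For monotone circuits we now drop both requirements, at the price of a smaller base.

### 4.1 APPROXIMATION PRESERVES THE TERMS

**Definition 3.** A monotone circuit computing $f$ *approximates* $\pi(B)$ if there is a number $C$ such that $\pi(B)/C\le f\le C\pi(B)$ for all positive local scores. The number $C$ may depend on everything except the scores.

This definition also covers max–product algorithms that find the largest weight of a DAG with layering $B$. Indeed, replacing their maxima by sums gives an approximating circuit.

**Lemma 10.** *The terms of a monotone circuit approximating $\pi(B)$ are exactly the monomials of $\pi(B)$.*

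*Proof.* Substitute $x_{v,P}=\exp(\lambda\omega_{v,P})$ and let $\lambda\to\infty$. For every real vector $\omega$, the maximum of $\langle\omega,\alpha\rangle$ over the exponent vectors $\alpha$ must be the same for both polynomials. So their exponent vectors have the same convex hull. Those of $\pi(B)$ are 0–1 vectors. Each of them is therefore a vertex of the hull, and the hull contains no other integer point. □

Such a circuit is thus set-multilinear, and Section 2.3 applies.

### 4.2 DAGS FROM COLOURINGS

Fix $0<\delta\le1/72$. Let $B$ be full with $n>M$, and write $B_1=X\cup\{c_1,c_2,c_3\}$. In this section $m:=|X|=M-3$ and $t:=\delta m$. We take $M$ large enough that $t\ge1$. We need a standard fact about expanders.

**Lemma 11.** *There is an undirected graph $H$ on $X$, of maximum degree at most $\Delta:=2\lceil2/\delta^2\rceil$, in which any two disjoint sets of at least $t$ nodes are joined by an edge.*

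*Proof.* Draw $\Delta/2$ independent uniform permutations of $X$ and join each node to its images, discarding loops. For two given sets, a permutation maps no node of the first into the second with probability at most $(1-\delta)^{\delta m}\le e^{-\delta^2m}$. The failure probability is therefore at most $4^me^{-2m}<1$. □

For a colouring $\tau:X\to\{1,2,3\}$, define a DAG $G^\tau$ as follows.

- The nodes outside $X$ form a fixed directed path, which starts with $c_1,c_2,c_3$ and continues through $V\setminus B_1$ in layer order. They have no other parents.
- The parents of $v\in X$ are its $H$-neighbours of smaller colour and, if $\tau(v)>1$, the node $c_{\tau(v)-1}$.

Each $v\in X$ has depth $\tau(v)$, so $G^\tau$ has layering $B$ by Lemma 1. We assume that the families $\mathcal G_v$ contain all these parent sets. There are at most $3\cdot2^\Delta$ of them per node, each of size at most $\Delta+1$.

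Write $C_1,C_2,C_3$ for the colour classes of $\tau$. Call $\tau$ *balanced* if each class has at least $m/4$ nodes.

### 4.3 GATES THAT NEARLY DETERMINE THE COLOURING

Fix a monotone circuit approximating $\pi(B)$. Call a product gate *good* for $\tau$ if it lies on a parse tree with term $x^{G^\tau}$ and each of its sides $Z$ satisfies both of the following:

(i) $|C_2\setminus Z|\ge2t$;

(ii) $|C_3\setminus Z|\ge t$ or $|C_2\cap Z|<2t$.

**Lemma 12.** *Every balanced colouring has a good gate.*

*Proof.* By Lemma 10 there is a parse tree with term $x^{G^\tau}$. We walk along its inner vertices. Every side that we enter will have at least two leaves, so the next vertex is again an inner vertex.

Start anywhere. While some side contains more than half of $C_2$, step into it. This walk never reverses a step, so it stops. At that point (i) holds for all sides, because $|C_2|/2\ge m/8\ge2t$.

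Next, while some side $Z$ violates (ii), step into $Z$. The new sides are $V\setminus Z$ and two subsets of $Z$. The two subsets inherit (i) from $Z$. The side $V\setminus Z$ satisfies (i) because $|C_2\cap Z|\ge2t$. It satisfies (ii) because $|C_3\cap Z|>m/4-t\ge t$. Thus this walk preserves (i) and never reverses a step, and so it stops at a good gate. □

The *profile* of $\tau$ at a gate is the list of the nine numbers $|C_i\cap Z|$, over the three colours and the three sides.

**Lemma 13.** *If a gate is good for $\tau$ and $\tau'$, and their profiles at the gate agree, then $\tau$ and $\tau'$ differ on fewer than $36t$ nodes.*

*Proof.* Let $C'_1,C'_2,C'_3$ be the classes of $\tau'$. Fix a side $Z$ and put $D_{ij}:=Z\cap C_i\cap C'_j$. We show that $|D_{ij}|<2t$ for $i<j$. Exchanging $\tau$ and $\tau'$ then covers $i>j$, and summing over three sides and six pairs gives the claim.

Let $G$ take the parent sets of the nodes in $Z$ from $G^{\tau'}$, and all others from $G^\tau$. Then $x^G$ is a term of the circuit, so $G$ is a DAG with layering $B$ by Lemma 10. The first path node outside $B_1$ has depth 4. Hence every node of $X$ has depth at most 3 in $G$. On the other hand, for $i<j$, a node of $D_{ij}$ has the parent $c_{j-1}$ and so has depth at least $j$.

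If $|D_{13}|\ge t$, then by (i) and Lemma 11 some $u\in D_{13}$ is an $H$-neighbour of some $v\in C_2\setminus Z$. Then $u$ is a parent of $v$ in $G$, and $v$ has depth at least 4. This is impossible, so $|D_{13}|<t$.

For the other two sets, suppose first that $|C_3\setminus Z|\ge t$. The same argument, with $v\in C_3\setminus Z$, gives $|D_{23}|<t$. By Lemma 11, fewer than $t$ nodes of $C_2\setminus Z$ lack a neighbour in $C_3\setminus Z$. By (i), more than $t$ have one. If $|D_{12}|\ge t$, Lemma 11 therefore gives a path $u\to v\to w$ in $G$ with
$$u\in D_{12},\qquad v\in C_2\setminus Z,\qquad w\in C_3\setminus Z.$$
Then $w$ has depth at least 4, which is impossible. So $|D_{12}|<t$.

Suppose instead that $|C_3\setminus Z|<t$. By (ii) and the equality of the profiles, both $C_2\cap Z$ and $C_2'\cap Z$ have fewer than $2t$ nodes. These sets contain $D_{23}$ and $D_{12}$, respectively. □

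Counting colourings now completes the argument.

**Theorem 14.** *For every $\varepsilon\in(0,1)$ there are constants $K$ and $M_0$ such that the following holds. Let $n>M\ge M_0$, let $B$ be full, and suppose that all sets of at most $K$ parents are possible. Then every monotone circuit approximating $\pi(B)$ has size at least $(3-\varepsilon)^M$. The same bound holds for suitable families with at most $3\cdot 2^K$ parent sets per node.*

*Proof.* For large $m$, at least half of the $3^m$ colourings are balanced. Assign each of them a good gate by Lemma 12. A gate admits at most $(m+1)^9$ profiles. By Lemma 13, the number of colourings assigned to one gate with one profile is at most
$$\sum_{s\le36\delta m}\binom ms2^s\le2^{\eta m},\qquad \eta:=h_2(36\delta)+36\delta,$$
where $h_2$ is the binary entropy function. The size is therefore at least
$$\frac{3^m}{2(m+1)^9\,2^{\eta m}} .$$
Choose $\delta$ so small that $3\cdot2^{-\eta}>3-\varepsilon$. Then put $K:=\Delta+1$ and take $M_0$ large enough. □

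## 5 CONCLUDING REMARKS

We showed that, in the worst case with $n\ge2M$, no oriented circuit evaluates a layering with asymptotically fewer multiplications than the algorithm of Viinikka and Koivisto (2020). Inclusion–exclusion over acyclic graphs gives base 3 for the unconstrained sum, but it cannot reduce the base 4 at the boundary between two layers. For monotone circuits, even an arbitrarily rough approximation at constant indegree needs a base close to 3.

The first bound concerns a restricted model. It makes no claim about circuits with division, or about methods such as fast matrix multiplication that multiply unrelated entries and cancel the unwanted products. Corollary 9 quantifies the cancellation that a set-multilinear method of this kind must use. Both bounds concern a single evaluation, and do not address work reused over many steps of the chain.

Two gaps remain for monotone circuits. For exact evaluation at large constant indegree, and for approximate evaluation, our results place the best base between 3 and 4.

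Both proofs exploit the requirement that every node of a layer be deeper than every node of the preceding layer. This is stronger than requiring all arcs to point forward. It would be interesting to find an unbiased state space with equally large layers that avoids this requirement and is cheaper to evaluate.
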